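# The Limits of Unbiased Losses for Batch-Normalized MMD GANs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the unbiasedness guarantees for MMD GANs extend when the generator uses batch normalization, so that the $n$ samples of a minibatch are exchangeable rather than independent. A ReLU network with one such layer can approximate any exchangeable batch, and we describe the resulting optima. With a frozen critic, a generic target, and almost any critic parameters, every optimal generator collapses to $n$ feature vectors. With a learned critic of unlimited capacity, the target is identified only up to a $\chi^2$ divergence of order $1/n$. Our main result is that no other unbiased loss removes this error: for losses of degree $r$, the best possible guarantee in total variation is $\Theta(1/\sqrt{nr})$. We find its exact value for $r=2$ and $r=n$, and its asymptotic constant for every fixed $r$. The Wasserstein GAN loss is unaffected, and for the MMD two independent forward passes restore unbiasedness.

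## 1 Introduction

An MMD GAN trains a generator by minimizing an estimate of the maximum mean discrepancy (MMD; Gretton et al., 2012) between generated samples and data. The kernel is either fixed (Dziugaite et al., 2015; Li et al., 2015) or evaluated on the features of an adversarial critic (Li et al., 2017). Part of the appeal of this loss is its unbiased estimator. Minibatch estimates of the Wasserstein distance, by contrast, can be minimized at the wrong distribution (Bellemare et al., 2017).

Bińkowski et al. (2018) proved that, for a fixed critic, the gradient of the MMD loss is unbiased at almost all parameter values. They concluded that the remaining bias comes from learning the critic, and not from the minibatch size. They also identified an advantage over Wasserstein GANs: when an MMD critic is frozen, the target remains optimal for the generator. They left the significance of this property open.

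These arguments need the generated samples to be independent. Theorem 1 of that paper concerns networks applied to one noise vector at a time, and nothing below contradicts it. Its Appendix C.2, however, lists batch normalization (Ioffe & Szegedy, 2015) among the admissible layers. Most of its experiments use the DCGAN architecture (Radford et al., 2016), whose standard generator is batch-normalized. In such a generator, the samples of a minibatch can communicate.

This dependence is well known (Salimans et al., 2016), and networks are known to exploit it (Wu & Johnson, 2021). The closest work to ours is in ensemble forecasting. Ferro (2014) showed that fair scores are specific to the dependence among ensemble members, and need not exist. Lang et al. (2024) observed that the unbiased energy score on the line can leave one member unconstrained. Roberts (2026) showed that coupled members can exploit this score, analytically for a linear Gaussian model, where the optimal spread is wrong by $O(1/n)$, and experimentally for transformers. These works do not determine how wrong an optimal generator can be, or whether an adversarial kernel or a different loss can prevent the error.

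We answer both questions. A frozen critic generically *forces* collapse (Section 3). This differs from the approximate equilibria of small support found by Arora et al. (2017), which coexist with the correct solution. A learned critic helps, but it resolves the target only as finely as a single minibatch could (Section 4). Our main result (Section 5) gives matching bounds for all losses with the frozen-critic property. That property itself forces a loss to be blind to some wrong generators.

All of our statements concern expected losses and their global optima. We do not claim that stochastic gradient descent on a standard architecture finds these optima.

## 2 Losses and batch laws

### 2.1 The MMD loss on a dependent batch

Except in two examples, samples lie in $\mathcal X=[0,1]^d$ and kernels are continuous. The batch size is $n\ge3$. The generator produces $X=(X_1,\dots,X_n)$ from an exchangeable distribution $\Pi$, which we call a *batch law*. We write $P$ for the marginal law of $X_1$. The data batch $Y\sim Q^n$ is independent of $X$, and $Qf$ denotes $\mathbb E f(Y_1)$.

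The usual loss with kernel $\kappa$ is
$$
\mathrm{MMD}_u^2(X,Y)=\frac1{n(n-1)}\sum_{i\ne j}\big[\kappa(X_i,X_j)+\kappa(Y_i,Y_j)\big]-\frac2{n^2}\sum_{i,j}\kappa(X_i,Y_j).
$$
Writing $\mu_Q$ for the mean embedding of $Q$, its expectation is
$$
L_\kappa(\Pi,Q)=\mathbb E\big\langle \kappa(X_1,\cdot)-\mu_Q,\ \kappa(X_2,\cdot)-\mu_Q\big\rangle. \tag{1}
$$
This equals $\mathrm{MMD}^2(P,Q)$ when $\Pi=P^n$, but in general it can be negative.

A critic $h_\theta$, applied sample by sample, gives the kernel $\kappa_\theta(x,y)=k(h_\theta(x),h_\theta(y))$. The generator then minimizes
$$
\eta(\Pi,Q)=\sup_\theta L_{\kappa_\theta}(\Pi,Q). \tag{2}
$$

### 2.2 Batch-normalized generators

Batch normalization acts on the values $t_1,\dots,t_n$ of each channel by
$$
\mathrm{BN}(t)_i=\frac{t_i-\bar t}{\sqrt{\frac1n\sum_j(t_j-\bar t)^2+\varepsilon}},
$$
where $\varepsilon>0$ is a fixed constant. In inference mode, the batch mean and variance are replaced by their expectations. Even the simplest such generators escape the usual guarantees.

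**Example 1.** Let $X_i=\beta+\gamma\,\mathrm{BN}(Z)_i\in\mathbb R$, with independent standard normal $Z_i$, and put $v=\mathbb E\,\mathrm{BN}(Z)_1^2>0$. The normalized values sum to zero, so for the linear kernel
$$
L_\kappa(\Pi,Q)=(\beta-\mathbb EY_1)^2-\frac{\gamma^2v}{n-1}.
$$
The first term is $\mathrm{MMD}^2(P,Q)$, so the gradient is biased whenever $\gamma\ne0$. The loss also tends to $-\infty$ as $\gamma\to\infty$. This divergence persists after adding any bounded kernel, and hence for the rational quadratic plus linear kernel of Bińkowski et al.

**Example 2.** Let $Q=\mathcal N(0,I_d)$ and $X_i=\beta+Z_i-\bar Z$, with independent $Z_i\sim Q$. Centering is the limit of batch normalization with small input weights and a rescaled output. A linear critic with a Gaussian kernel gives $\kappa(x,y)=e^{-(x-y)^\top M(x-y)/2}$ for some $M\succeq0$. With $c=2-1/n$,
$$
\tfrac12L_\kappa(\Pi,Q)=\det(I+2M)^{-1/2}-\det(I+cM)^{-1/2}e^{-\beta^\top M(I+cM)^{-1}\beta/2}.
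$$
Each eigenvalue $t$ of $M$ satisfies
$$
\log\frac{1+2t}{1+ct}\ge\frac{t/n}{1+2t}\ge\frac c{2n}\cdot\frac t{1+ct}.
$$
Hence $L_\kappa\le0$ for *every* linear critic if $\|\beta\|^2\le c/(2n)$. If only the bandwidth is learned, so that $M\propto I$, then $\|\beta\|^2\le dc/(2n)$ is enough. Both conclusions extend to rational quadratic kernels, which are mixtures of Gaussian kernels.

Larger networks can produce essentially any dependence. The following is a distributional analogue of universality for equivariant networks (Segol & Lipman, 2020).

**Proposition 1.** *Let $\Pi$ be a batch law and $\delta>0$. There is a generator with uniform noise on $[0,1]^2$, five hidden ReLU layers, one batch normalization layer, and no skip connections, with the following properties.*

1. *Its training batch can be coupled with $X\sim\Pi$ so that, with probability at least $1-\delta$, corresponding samples are all within distance $\delta$.*
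2. *Its output in inference mode approximates $P$ in the same sense.*

*If $\Pi$ has finite support, both approximations hold in total variation. If $\Pi$ is obtained by shuffling a mixture of $M$ product laws whose factors are supported on a common set of $N$ points, the network has size polynomial in $d,n,M,N,1/\delta$.*

The proof is in Appendix A. For a compact set of ReLU critic parameters, (2) is weakly continuous in $\Pi$. Its infimum over these generators is therefore its minimum over all batch laws, and minimizing sequences accumulate only at minimizers. We work with batch laws from now on.

## 3 Frozen critics

For a fixed kernel, (1) is linear in $\Pi$. Its minimizers are supported on the configurations that minimize a discrete energy, which are analogues of weighted Fekete points (Saff & Totik, 1997). A symmetric target can have a continuum of such configurations. We show that an arbitrarily small perturbation of the target removes this source of diversity.

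Fix any distribution $Q_0$ and any $\alpha\in(0,1]$. Let $g_1,g_2,\dots$ be polynomials with zero integral over $\mathcal X$ which, together with the constants, span all polynomials. Scale them so that $\sum_j\|g_j\|_\infty\le1$. With independent $\omega_j$ uniform on $[-1,1]$, set
$$
Q_\omega=(1-\alpha)Q_0+\alpha\Big(1+\sum_j\omega_jg_j(x)\Big)\,dx. \tag{3}
$$

**Theorem 1.** *Let $\Theta\subseteq\mathbb R^p$ be closed, and let $\kappa_\theta(x,y)=k_\theta(h_\theta(x),h_\theta(y))$, with $h_\theta$ continuous and $k_\theta$ characteristic. Suppose that $\theta\mapsto\kappa_\theta$ is locally Lipschitz in the supremum norm. Then, for almost every $\omega$, both of the following hold.*

1. *For every $\theta\in\Theta$, there is a set of at most $n(p+1)$ feature vectors that contains $h_\theta(X_1)$ almost surely under every minimizer of $L_{\kappa_\theta}(\cdot,Q_\omega)$.*
2. *For Lebesgue-almost every $\theta\in\Theta$, there is a single list of $n$ feature vectors such that, under every minimizer, $(h_\theta(X_1),\dots,h_\theta(X_n))$ is almost surely a permutation of that list.*

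The proof is in Appendix B. The assumptions cover ReLU critics with Gaussian, rational quadratic, or energy distance kernels. Because part 1 holds for all $\theta$ at once, it applies to a critic learned from the target.

With independent samples, the minimizers are exactly the generators that reproduce the target's feature distribution. With dependent samples, part 2 says that the optimal generator shows the critic the same minibatch every time. Finitely many critics cannot prevent collapse either.

**Corollary 1.** *Let $\kappa_1,\dots,\kappa_K$ be characteristic kernels on $\mathcal X$. For almost every $\omega$, every minimizer of $\max_lL_{\kappa_l}(\cdot,Q_\omega)$ generates at most $nK$ distinct points.*

## 4 Learned critics

Suppose now that the critic class contains a constant function. Then $\eta\ge0=\eta(Q^n,Q)$, and the minimizers of (2) are the batch laws to which no critic assigns a positive loss. For $Q\ll P$, write
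$$
u=\frac{dQ}{dP}-1,\qquad \chi^2(Q\|P)=Pu^2.
$$

**Theorem 2.**

1. *If $Q\ll P$ and $(n-1)\chi^2(Q\|P)+5\|u\|_\infty^2\le1$, then $P$ is the marginal of a batch law with $L_\kappa(\Pi,Q)\le0$ for every kernel $\kappa$.*
2. *Conversely, fix a Gaussian or rational quadratic kernel $k$. Suppose that $L_\kappa(\Pi,Q)\le0$ for every scalar ReLU critic with one hidden layer. Then $Q\ll P$, $\|u\|_\infty\le1$, and $(n-1)\chi^2(Q\|P)\le1$.*

The proof is in Appendix C. The two conditions agree up to constants, and the threshold $1/(n-1)$ becomes exact as $\|u\|_\infty\to0$. This is the scale at which a single batch of $n$ independent samples ceases to distinguish $P$ from $Q$ reliably. It persists here even though the loss is averaged over infinitely many batches.

Part 1 holds for all kernels, so it is unaffected by the critic's size or its gradient penalty.

## 5 Other unbiased losses

A *loss* is a bounded measurable function $\ell(X,Y)$ of the two batches, with expectation $L_\ell(\Pi,Q)$. We call it *proper* if
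$$
L_\ell(P^n,Q)\ge L_\ell(Q^n,Q)\quad\text{for all }P,Q.
$$
This is the frozen-critic property of Bińkowski et al. Every loss that is an unbiased estimator of a divergence has it.

A loss has *degree at most $r$* if, for each $Q$, there is a bounded measurable $g_Q$ with $L_\ell(P^n,Q)=\int g_Q\,dP^r$ for all $P$. The squared MMD has degree two, and every loss has degree at most $n$. With $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$, define
$$
\Delta(n,r)=\sup_{\Pi,Q}\Big\{\mathrm{TV}(P,Q):\ L_\ell(\Pi,Q)\le L_\ell(Q^n,Q)\text{ for all proper }\ell\text{ of degree at most }r\Big\}.
$$
A batch law in this set does at least as well as the true distribution, against every critic of every GAN built from such losses.

**Theorem 3.** *Let $2\le r\le n$.*

1. *We have*
$$
\frac1{4\sqrt{nr}}\le\Delta(n,r)\le\sqrt{\frac6{nr}}.
$$
2. *At the two extremes,*
$$
\Delta(n,2)=\frac1n\sqrt{\frac{\lfloor n^2/4\rfloor}{n-1}},\qquad \Delta(n,n)=\frac1n.
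$$
3. *Let $\xi$ be the largest zero of the probabilists' Hermite polynomial $\mathrm{He}_{\lfloor r/2\rfloor+1}$. For fixed $r$,*
$$
\lim_{n\to\infty}\sqrt n\,\Delta(n,r)=\frac1{2\xi}.
$$

The proof is in Appendix D. Each lower bound comes from a batch law on which every proper loss of the given degree has *exactly* its value at the truth. Each upper bound comes from explicit losses indexed by one scalar critic.

For even $n$, we have $\Delta(n,2)=1/(2\sqrt{n-1})$. At the batch size $64$ used by Bińkowski et al., a generator can thus misplace about $6.3\%$ of any atomless target's mass and have zero expected loss under every kernel. Degree three gives no asymptotic improvement, and degree four gains a factor of $\sqrt3$.

The lower bound in part 1 holds at every target having a set of probability $1/2$. For the empirical distribution of an even number of distinct points, Proposition 1 realizes the example by a network of polynomial size. The approximation error is then $O(\delta)$ simultaneously for all losses bounded by one.

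The Wasserstein GAN loss escapes this theorem because it is not proper. It is an average over samples, so its expectation depends only on $P$, and dependence within the batch cannot affect it.

### 5.1 Independent forward passes

Although changing the loss cannot remove the error, changing the sampling can. Draw $X,X'\sim\Pi$ in two independent forward passes, and use
$$
\frac1{n^2}\sum_{i,j}\big[\kappa(X_i,X_j')-\kappa(X_i,Y_j)-\kappa(X_i',Y_j)\big]+\frac1{n(n-1)}\sum_{i\ne j}\kappa(Y_i,Y_j).
$$
Similar splitting is used in two-sample testing (Shekhar et al., 2022). Every kernel evaluation now has independent arguments, so the expectation is $\mathrm{MMD}^2(P,Q)$ for every batch law. The obstruction in Theorem 3 is therefore specific to losses computed from a single forward pass.

## References

- S. Arora, R. Ge, Y. Liang, T. Ma, and Y. Zhang. Generalization and equilibrium in generative adversarial nets (GANs). *ICML*, 2017.
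- M. G. Bellemare et al. The Cramer distance as a solution to biased Wasserstein gradients. arXiv:1705.10743, 2017.
- I. Benjamini, O. Gurel-Gurevich, and R. Peled. On K-wise independent distributions and Boolean functions. arXiv:1201.3261, 2012.
- P. Bernard and G. Contreras. A generic property of families of Lagrangian systems. *Annals of Mathematics*, 167, 2008.
- M. Bińkowski, D. J. Sutherland, M. Arbel, and A. Gretton. Demystifying MMD GANs. *ICLR*, 2018.
- G. K. Dziugaite, D. M. Roy, and Z. Ghahramani. Training generative neural networks via maximum mean discrepancy optimization. *UAI*, 2015.
- C. A. T. Ferro. Fair scores for ensemble forecasts. *Quarterly Journal of the Royal Meteorological Society*, 140, 2014.
- J. Friedman and J.-P. Tillich. Generalized Alon–Boppana theorems and error-correcting codes. *SIAM Journal on Discrete Mathematics*, 19, 2005.
- A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, and A. Smola. A kernel two-sample test. *JMLR*, 13, 2012.
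- P. R. Halmos. The theory of unbiased estimation. *Annals of Mathematical Statistics*, 17, 1946.
- S. Ioffe and C. Szegedy. Batch normalization: Accelerating deep network training by reducing internal covariate shift. *ICML*, 2015.
- S. Lang et al. AIFS-CRPS: Ensemble forecasting using a model trained with a loss function based on the continuous ranked probability score. arXiv:2412.15832, 2024.
- C.-L. Li, W.-C. Chang, Y. Cheng, Y. Yang, and B. Póczos. MMD GAN: Towards deeper understanding of moment matching network. *NeurIPS*, 2017.
- Y. Li, K. Swersky, and R. Zemel. Generative moment matching networks. *ICML*, 2015.
- R. McEliece, E. Rodemich, H. Rumsey, and L. Welch. New upper bounds on the rate of a code via the Delsarte–MacWilliams inequalities. *IEEE Transactions on Information Theory*, 23, 1977.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- A. Radford, L. Metz, and S. Chintala. Unsupervised representation learning with deep convolutional generative adversarial networks. *ICLR*, 2016.
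- C. D. Roberts. Ensemble-size-dependence of deep-learning post-processing methods that minimize an (un)fair score: Motivating examples and a proof-of-concept solution. arXiv:2602.15830, 2026.
- E. B. Saff and V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.
- T. Salimans et al. Improved techniques for training GANs. *NeurIPS*, 2016.
- N. Segol and Y. Lipman. On universal equivariant set networks. *ICLR*, 2020.
- S. Shekhar, I. Kim, and A. Ramdas. A permutation-free kernel two-sample test. *NeurIPS*, 2022.
- V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36, 1965.
- Y. Wu and J. Johnson. Rethinking "batch" in BatchNorm. arXiv:2105.07576, 2021.
- L. Zajíček. On the differentiation of convex functions in finite and infinite dimensional spaces. *Czechoslovak Mathematical Journal*, 29, 1979.

## A Realizing batch laws

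*Proof of Proposition 1.* Rounding every sample to a fine grid preserves exchangeability, so it suffices to treat finitely supported $\Pi$. Such a law can be sampled by drawing an index $l\in\{1,\dots,M\}$, drawing independent points from laws $P_{l,1},\dots,P_{l,n}$, and shuffling them. Point masses always give such a representation. Let $N$ be the number of points in the union of the supports.

**Before normalization.** Split $[0,1]$ into $K$ equal bins. Let $b_i,c_i\in\{1,\dots,K\}$ be the bins of the two noise coordinates of sample $i$. One ReLU layer and an affine map compute $2K$ trapezoidal channels, one for each coordinate and bin. Each takes values in $[0,1]$, vanishes outside its bin, and equals one on all but a fraction $1/K$ of it.

Let $G$ be the event that all $2n$ coordinates fall where their channels equal one, that the $b_i$ are distinct, and that the $c_i$ are distinct. Then
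$$
\Pr(G^c)\le\frac{2n+n(n-1)}K\le\frac{2n^2}K.
$$

**After normalization.** On $G$, the normalized value of a channel at sample $i$ is a fixed positive number if that sample occupies the bin. It is $-(n-1+n^2\varepsilon)^{-1/2}$ if another sample does, and zero if the bin is empty. In inference mode, an input of one becomes a fixed positive number, and an input of zero becomes a fixed number in $[-1/(K\sqrt\varepsilon),0]$. Take $K^2\varepsilon>n-1+n^2\varepsilon$, so that the two negative values differ.

By piecewise linear interpolation, a second ReLU layer recovers two bits per channel. The bit $o_t$ says that this sample occupies bin $t$. The bit $e_t$ says that another sample does, and is zero in inference mode. A third layer computes $c_i$ from the second group of channels, and from the first group it computes
$$
R=1+\sum_t\mathrm{ReLU}\Big(e_t+\sum_{t'>t}o_{t'}-1\Big),\qquad C=\sum_tt(o_t+e_t),\qquad D=\sum_te_t.
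$$
On $G$ in training, $R$ is the rank of $b_i$, $C=\sum_jb_j$, and $D=n-1$. In inference mode, $D=0$.

**Output.** The integer tuple $(R,C,D,c_i)$ takes at most $2n^2K^2$ values. A fourth layer computes any function of it, by encoding it injectively as a scalar and interpolating. A fifth layer clips the output to $\mathcal X$.

When $D=n-1$, use $C\bmod K$ to draw $l$, and use $c_i$ to draw from $P_{l,R}$. When $D=0$, use $c_i$ to draw from $P$. Here we use that a uniform variable on $K$ values can simulate any law on $N$ points to total variation $N/K$.

The rank permutation of the first noise coordinates, the residue $\sum_jb_j\bmod K$, and $c_1,\dots,c_n$ are independent and uniform. On $G$, the network uses exactly these variables. Its training batch is therefore within $(2n^2+M+nN)/K$ of $\Pi$ in total variation, and its inference output is within $(2+N)/K$ of $P$. A polynomially large $K$ suffices. ∎

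## B Proof of collapse

The argument adapts the generic dimension bound of Bernard & Contreras (2008). It covers the singularities of a concave function by Lipschitz graphs, as in Zajíček (1979).

*Proof of Theorem 1.* For $x\in\mathcal X^n$, let $P_x=\frac1n\sum_i\delta_{x_i}$ and
$$
E_{\theta,\omega}(x)=\frac1{n(n-1)}\sum_{i\ne j}\kappa_\theta(x_i,x_j)-2\iint\kappa_\theta\,dP_x\,dQ_\omega.
$$
Up to a term independent of $\Pi$, the loss is $\int E_{\theta,\omega}\,d\Pi$. Thus $\Pi$ is a minimizer exactly when it is supported on the compact set $\mathcal M(\theta,\omega)=\arg\min E_{\theta,\omega}$.

The value $V(\theta,\omega)=\min E_{\theta,\omega}$ is jointly continuous, with the product topology on $\omega$, and satisfies
$$
|V(\theta,\omega)-V(\theta',\omega)|\le3\|\kappa_\theta-\kappa_{\theta'}\|_\infty. \tag{4}
$$
Moreover, $E_{\theta,\omega}(x)$ is affine in $\omega$, with coefficients
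$$
b_{\theta,j}(x)=-2\alpha\iint\kappa_\theta(z,y)g_j(y)\,dP_x(z)\,dy.
$$

**The coefficients have low dimension.** We claim that almost surely, for all $\theta$, the set $b_\theta(\mathcal M(\theta,\omega))\subset\mathbb R^{\mathbb N}$ has affine dimension at most $p$.

If the dimension is larger, the projection of this set onto some set $J$ of $p+1$ coordinates has a convex hull with nonempty interior. This hull contains a closed ball with rational center $v$ and rational radius $\rho>0$. Hold the coordinates outside $J$ fixed, and write $a=\omega_J$. Evaluating the energy at the minimizers for $a$ gives
$$
V(\theta,a')\le V(\theta,a)+\langle v,a'-a\rangle-\rho\|a'-a\|\qquad\text{for all }a'\in[-1,1]^J. \tag{5}
$$

Fix $J,v,\rho$, and restrict $\theta$ to a closed ball. If both $(\theta,a)$ and $(\theta',a')$ satisfy (5), adding the two inequalities and using (4) gives
$$
\rho\|a-a'\|\le3\|\kappa_\theta-\kappa_{\theta'}\|_\infty. \tag{6}
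$$
The possible values of $a\in\mathbb R^{p+1}$ thus form a Lipschitz image of a subset of $\mathbb R^p$, which is a Lebesgue null set. The set of $\omega$ for which (5) holds for some such $\theta$ is compact, so Fubini's theorem shows that it has probability zero. A countable union proves the claim.

Now fix $\theta$, and repeat the argument with $|J|=1$. By (6), at most one $a$ satisfies (5). So $b_\theta$ is almost surely constant on $\mathcal M(\theta,\omega)$. The pairs $(\theta,\omega)$ satisfying (5) form a closed set, and Fubini's theorem gives this constancy for almost every $\theta$, almost surely.

**The coefficients determine the features.** Let $\nu$ be a finite signed measure of total mass zero, and put $f(y)=\int\kappa_\theta(z,y)\,d\nu(z)$. If $\int fg_j\,dy=0$ for all $j$, the continuous function $f$ is constant, by density of the polynomials. Then
$$
\iint\kappa_\theta\,d\nu\,d\nu=\int f\,d\nu=0.
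$$
Since $k_\theta$ is characteristic, $(h_\theta)_\#\nu=0$.

Every affine relation among the vectors $b_\theta(x)$ therefore also holds among the measures $(h_\theta)_\#P_x$. For $x\in\mathcal M(\theta,\omega)$, these measures are affine combinations of at most $p+1$ of them, each with at most $n$ atoms. This proves part 1. When $b_\theta$ is constant on $\mathcal M(\theta,\omega)$, the measures all coincide, which proves part 2. ∎

*Proof of Corollary 1.* The batch laws form a weakly compact convex set, on which each $L_{\kappa_l}$ is continuous and affine. By the minimax theorem, there is a probability vector $\lambda$ with
$$
\min_\Pi\sum_l\lambda_lL_{\kappa_l}=\min_\Pi\max_lL_{\kappa_l}.
$$
Every minimizer on the right is then a minimizer on the left. Apply part 1 of Theorem 1 to the characteristic kernels $\sum_l\lambda_l\kappa_l$, with the identity critic and $p=K-1$. ∎

## C Proof of the $\chi^2$ bounds

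For bounded measurable $f$, define
$$
B(f)=\mathbb E\big[(f(X_1)-Qf)(f(X_2)-Qf)\big].
$$

### C.1 Necessity

Write $k(a,b)=\phi((a-b)^2)$, where $\phi$ is smooth and $\phi'(0)<0$. The expected loss is linear in $\kappa$ and vanishes on functions of the form $c(x)+c(y)$. For the critic $th$, it therefore equals
$$
-2\phi'(0)t^2B(h)+O(t^4)\qquad\text{as }t\to0.
$$
Thus $B(h)\le0$ for every ReLU network with one hidden layer. These networks are uniformly dense in $C(\mathcal X)$, and hence dense in $L^2(P+Q)$, where $B$ is continuous. So $B(f)\le0$ for all bounded measurable $f$.

For a set $A$, we have $B(1_A)\ge Q(A)^2-2P(A)Q(A)$, which gives $Q(A)\le2P(A)$. Hence $Q\ll P$ and $\|u\|_\infty\le1$.

Put $D=\chi^2(Q\|P)$, so that $Pu=0$ and $Qu=\mathrm{Var}_P(u)=D$. Since $\mathrm{Var}\sum_iu(X_i)\ge0$, exchangeability gives
$$
0\ge B(u)=\mathrm{Cov}(u(X_1),u(X_2))+D^2\ge-\frac D{n-1}+D^2.
$$
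This proves part 2 of Theorem 2. ∎

### C.2 Sufficiency

We use the following form of the theorem of Strassen (1965). If bounded real random variables $U,V$ have equal means and $\mathbb E(U-a)_+\le\mathbb E(V-a)_+$ for all $a$, then they have a coupling with $\mathbb E[V\mid U]=U$.

Let $U=u(Z)$ with $Z\sim P$, and put $b=\|u\|_\infty$. Divide $[0,1]$ into $n-2$ equal intervals, and let $v_1,\dots,v_{n-2}$ be the averages of the quantile function of $U$ over them. Put $v_{n-1}=3b/2$ and $v_n=-3b/2$. Then
$$
\sum_jv_j=0,\qquad \sum_jv_j^2\le(n-2)\chi^2(Q\|P)+\tfrac92b^2\le1. \tag{7}
$$

Let $V=v_J$, with $J$ uniform on $\{1,\dots,n\}$, and take $|a|\le b$. The quantile function crosses $a$ in at most one interval. Averaging over that interval lowers the conditional mean of $(U-a)_+$ by at most half the conditional mean absolute deviation of $U$, and so by at most $b/2$. On the other intervals, averaging changes nothing. Therefore
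$$
n\,\mathbb E(V-a)_+\ge(n-2)\,\mathbb E(U-a)_+-\frac b2+\Big(\frac{3b}2-a\Big)\ge n\,\mathbb E(U-a)_+.
$$
The last step uses $\mathbb E(U-a)_+\le(b-a)/2$, which follows from convexity, $|U|\le b$, and $\mathbb EU=0$. For $a>b$ the required inequality is trivial, and for $a<-b$ it follows from Jensen's inequality.

Strassen's theorem now gives a coupling of $Z$ and $J$ with $\mathbb E[v_J\mid Z]=u(Z)$. Let $P_j$ be the law of $Z$ given $J=j$. Then
$$
P=\frac1n\sum_jP_j,\qquad Q=\frac1n\sum_j(1+v_j)P_j.
$$
Let $\Pi$ draw one point independently from each $P_j$ and shuffle them. Its marginal is $P$.

For any kernel, put $a_j=\mu_{P_j}-\mu_Q$. Then $\sum_ja_j=-\sum_jv_ja_j$. By (1), (7), and the Cauchy–Schwarz inequality,
$$
n(n-1)L_\kappa(\Pi,Q)=\Big\|\sum_ja_j\Big\|^2-\sum_j\|a_j\|^2\le\Big(\sum_jv_j^2-1\Big)\sum_j\|a_j\|^2\le0.
$$
This proves part 1 of Theorem 2. ∎

## D Proof of the bounds for general losses

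We prove the lower bounds of Theorem 3 in Appendix D.2, and the upper bounds in Appendix D.3.

### D.1 Preliminaries

**Lemma 1.** *Suppose that under a batch law $\Pi$, the tuple $(X_1,\dots,X_r)$ has density $1+\sum_{i\le r}g(x_i)$ with respect to $Q^r$, where $g$ is bounded and $Qg=0$. Then $P=(1+g)Q$, and $L_\ell(\Pi,Q)=L_\ell(Q^n,Q)$ for every proper loss of degree at most $r$.*

*Proof.* The function $\mathbb E_Y\ell(x,Y)-g_Q(x_1,\dots,x_r)$ integrates to zero against the $n$th power of every distribution. As in Halmos (1946), take a distribution proportional to $\sum_it_i\delta_{x_i}$ and extract the coefficient of $t_1\cdots t_n$. This shows that the symmetrization of the function vanishes. Consequently
$$
L_\ell(\Pi,Q)=\mathbb E\,g_Q(X_1,\dots,X_r)=F(0)+F'(0),
$$
where $F(t)=\int g_Q\prod_{i\le r}(1+tg(x_i))\,dQ^r$. For small $t$ of either sign, $(1+tg)Q$ is a probability measure. Properness makes $t=0$ a local minimum of $F$, so $F'(0)=0$. ∎

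We also need two identities. For a set $A$, let $q=Q(A)$ and $\hat p=\frac1n\sum_i1_A(X_i)$. Averaging over pairs gives
$$
B(1_A)=\mathbb E\Big[(\hat p-q)^2-\frac{\hat p(1-\hat p)}{n-1}\Big]. \tag{8}
$$
If numbers $z_1,\dots,z_n$ satisfy $z_i^2=1+\gamma z_i$, their elementary symmetric polynomials satisfy
$$
e_1e_j=(j+1)e_{j+1}+j\gamma e_j+(n-j+1)e_{j-1}. \tag{9}
$$
Below, $s$ is uniform on $\{\pm1\}^n$, $S=\sum_is_i$, and $m=\lfloor r/2\rfloor$.

### D.2 Lower bounds

**All degrees.** We use the duality familiar from bounded independence (e.g. Benjamini et al., 2012). Define
$$
\Lambda=\max\big\{\mathbb E[wS]:\ w\ge0\text{ on }\{\pm1\}^n,\ \deg w\le r,\ \mathbb Ew=1\big\}.
$$
There is a law on sign vectors $\sigma$ with $\mathbb E\sigma_i=1/\Lambda$ for all $i$, and $\mathbb E\prod_{i\in I}\sigma_i=0$ whenever $2\le|I|\le r$. Otherwise, a hyperplane would separate these moments from the moment vectors of the points of the cube. This would give a nonnegative $w$ of degree at most $r$ with $\mathbb Ew+\mathbb E[wS]/\Lambda<0$. Then $w(-s)$, normalized, would contradict the definition of $\Lambda$. Shuffling makes the law exchangeable.

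Take $A$ with $Q(A)=1/2$. Given $\sigma$, draw the $X_i$ independently, from $Q(\cdot\mid A)$ if $\sigma_i=1$ and from $Q(\cdot\mid A^c)$ otherwise. Lemma 1 applies with $g=(2\cdot1_A-1)/\Lambda$, and so
$$
\Delta(n,r)\ge\frac1{2\Lambda}. \tag{10}
$$

A function of degree at most $r$ on the cube satisfies $\|w\|_2\le e^r\|w\|_1$ (O'Donnell, 2014, Theorem 9.22). For $w$ as in the definition of $\Lambda$, Jensen's inequality and Cauchy–Schwarz give
$$
e^{t\,\mathbb E[wS]}\le\mathbb E[we^{tS}]\le e^r\big(\mathbb Ee^{2tS}\big)^{1/2}\le e^{r+nt^2}.
$$
Taking $t=\sqrt{r/n}$ yields $\Lambda\le2\sqrt{nr}$. This proves the lower bound in part 1.

**Fixed degree.** Take a maximizer $w$ and average it over permutations. By (9) with $\gamma=0$, it has the form $W_n(S/\sqrt n)$ for a polynomial $W_n$ of degree at most $r$. Rescale $W_n$ to have a unit coefficient vector. Along a subsequence attaining $\limsup\Lambda/\sqrt n$, we may assume that it converges to a polynomial $W\ne0$.

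The support of $S/\sqrt n$ becomes dense in $\mathbb R$, so $W\ge0$. Its degree is thus even, and at most $2m$. Convergence of moments gives
$$
\limsup_{n\to\infty}\frac\Lambda{\sqrt n}=\frac{\mathbb E[ZW(Z)]}{\mathbb EW(Z)},\qquad Z\sim\mathcal N(0,1).
$$
Gaussian quadrature at the zeros of $\mathrm{He}_{m+1}$ has positive weights and is exact through degree $2m+1$. The ratio is therefore at most $\xi$. With (10), this proves the lower bound in part 3.

**Degree two.** Put $j=\lfloor n/2\rfloor$ and $a=\frac1n\sqrt{j(n-j)/(n-1)}$. Choose $A$ with $Q(A)=q=j/n+a$, which is less than one for $n\ge3$. Draw $j$ independent samples from $Q(\cdot\mid A)$ and $n-j$ from $Q(\cdot\mid A^c)$, and shuffle them. Then $\mathrm{TV}(P,Q)=a$.

With $z_i=1_A(x_i)-q$, the density of $(X_1,X_2)$ with respect to $Q^2$ has the form $1+b_1(z_1+z_2)+b_2z_1z_2$. By (8), $B(1_A)=0$, so $b_2=0$. Lemma 1 gives $\Delta(n,2)\ge a$.

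**Degree $n$.** Draw $n-1$ samples from $Q$ and one from $Q(\cdot\mid A)$, independently, and shuffle them. Lemma 1 applies with $g=(1_A/Q(A)-1)/n$. The total variation error is $(1-Q(A))/n$. Letting $Q(A)\to0$ gives $\Delta(n,n)\ge1/n$. ∎

### D.3 Upper bounds

Let $(\Pi,Q)$ satisfy the constraint defining $\Delta(n,r)$. For a set $A$, write $p=P(A)$ and $q=Q(A)$. For a scalar critic $f$, write $a_i=f(X_i)-f(Y_i)$ and $t=Pf-Qf$. Every loss below has expectation zero at the truth.

**Degree two.** The loss $a_1a_2$ is proper and has expectation $B(f)$. So $B(1_A)\le0$, and (8) with Jensen's inequality gives
$$
(p-q)^2\le\frac{\mathbb E[\hat p(1-\hat p)]}{n-1}\le\frac{\min\{p(1-p),\ \lfloor n^2/4\rfloor/n^2\}}{n-1}. \tag{11}
$$

**Degree $n$.** For $0\le f\le1$, use the loss $\prod_i(1+a_i)-1-\sum_ia_i$. For independent samples its expectation is $(1+t)^n-1-nt\ge0$, so it is proper. The product is nonnegative, so the expectation under $\Pi$ is at least $-1-nt$. Hence $Qf-Pf\le1/n$. Together with (11), this completes part 2.

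**All degrees.** We use the extremal polynomial from the linear programming bound for codes (McEliece et al., 1977; Friedman & Tillich, 2005). The functions $\binom nj^{-1/2}e_j(s)$, for $0\le j\le m$, are orthonormal. By (9), the matrix of the quadratic form $g\mapsto\mathbb E[Sg^2]$ on their span is tridiagonal. It has zero diagonal and off-diagonal entries $\sqrt{j(n-j+1)}$, for $1\le j\le m$. Its largest eigenvalue $\lambda$ is at least each of these entries, so
$$
\lambda\ge\sqrt n,\qquad \lambda\ge\sqrt{m(n-m+1)}\ge\sqrt{nr/6}. \tag{12}
$$

Let $g$ correspond to a nonnegative unit eigenvector, and put $w=g^2$. Then $w$ is symmetric and nonnegative, and has degree at most $r$. Its multilinear expansion has nonnegative coefficients, and $\mathbb Ew=1$, $\mathbb E[wS]=\lambda$. The multilinear extension of $w$ is nonnegative on $[-1,1]^n$. For $0\le f\le1$, define
$$
\ell_f=w(a_1,\dots,a_n)-1-\frac\lambda n\sum_ia_i.
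$$

For independent samples, its expectation is $w(t,\dots,t)-1-\lambda t$. This is nonnegative for $t\ge0$ because the coefficients are nonnegative, and for $t\le-1/\lambda$ because $w$ is nonnegative. In the remaining case, put $\tau=-t\in(0,1/\lambda)$. We have $w(t,\dots,t)=\mathbb E[w(s)\prod_i(1-\tau s_i)]$, so Jensen's inequality under the density $w$ gives
$$
\log w(t,\dots,t)\ge-\sum_{j\text{ odd}}\frac{\lambda\tau^j}j-\sum_{j\ge2\text{ even}}\frac{n\tau^j}j\ge-\sum_{j\ge1}\frac{(\lambda\tau)^j}j=\log(1+\lambda t).
$$
The second inequality uses $\lambda\ge\sqrt n$. Thus $\ell_f$ is proper.

Under $\Pi$, its expectation is at least $-1-\lambda t$. Hence $Qf-Pf\le1/\lambda$, and (12) completes part 1.

**Fixed degree.** To obtain the sharp constant, repeat this construction with the orthonormal polynomials $\mathrm{He}_j/\sqrt{j!}$, for $0\le j\le m$, under the standard normal law. The matrix now has off-diagonal entries $\sqrt j$ and characteristic polynomial $\mathrm{He}_{m+1}$. Its largest eigenvalue is $\xi\ge1$, with a strictly positive eigenvector. Squaring the corresponding polynomial gives
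$$
W=\sum_{j=0}^{2m}c_j\mathrm{He}_j\ge0,\qquad c_0=1,\quad c_1=\xi,\quad c_{2m}>0.
$$
All $c_j$ are nonnegative, because $\mathrm{He}_a\mathrm{He}_b=\sum_j\binom aj\binom bj\,j!\,\mathrm{He}_{a+b-2j}$.

For bounded $f$, consider the loss $\sum_{j=2}^{2m}c_ja_1\cdots a_j$. For independent samples, its expectation is $\sum_{j\ge2}c_jt^j$, which is nonnegative for $t\ge0$. For $t<0$, Jensen's inequality gives
$$
\sum_{j\ge0}c_jt^j=\mathbb E\big[W(Z)e^{tZ-t^2/2}\big]\ge e^{\xi t-t^2/2}\ge1+\xi t.
$$
The last step is trivial if $1+\xi t\le0$, and otherwise follows from $\log(1+\xi t)\le\xi t-\xi^2t^2/2$. So this loss is proper.

Put $\zeta=1/(4\xi^2)$, and first suppose that $q\in[\zeta,1-\zeta]$. Set
$$
z_i=\frac{1_A(X_i)-q}{\sqrt{q(1-q)}},\qquad T=\frac1{\sqrt n}\sum_iz_i,\qquad H_j=j!\,n^{-j/2}e_j(z).
$$
Equation (9) holds with $\gamma=(1-2q)/\sqrt{q(1-q)}$, and becomes
$$
TH_j=H_{j+1}+\frac{j\gamma}{\sqrt n}H_j+j\Big(1-\frac{j-1}n\Big)H_{j-1}.
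$$
Thus $H_j$ is a polynomial in $T$ whose coefficients converge to those of $\mathrm{He}_j$, uniformly in $q\in[\zeta,1-\zeta]$.

Choose $f=\sqrt{n/(q(1-q))}\,1_A$. By exchangeability, the expected loss under $\Pi$ is
$$
\mathbb E\,\widetilde W_n(T)-1-\xi\,\mathbb ET,\qquad\text{where}\quad \widetilde W_n=\sum_{j=0}^{2m}c_j\frac{n^j(n-j)!}{n!}H_j.
$$
The coefficients of $\widetilde W_n$ converge uniformly to those of $W$. Since $W\ge0$ has degree exactly $2m$ and a positive leading coefficient, $\inf_{\mathbb R}\widetilde W_n\ge-o(1)$. The expected loss is nonpositive, and $\mathbb ET=\sqrt n(p-q)/\sqrt{q(1-q)}$. Therefore
$$
\sqrt n\,(q-p)\le\frac{(1+o(1))\sqrt{q(1-q)}}\xi\le\frac1{2\xi}+o(1).
$$

If instead $q\notin[\zeta,1-\zeta]$, then (11) first gives $|p-q|=O(n^{-1/2})$, so that $p(1-p)\le\zeta+o(1)$. Applying (11) again gives
$$
\sqrt n\,|p-q|\le\sqrt\zeta+o(1)=\frac1{2\xi}+o(1).
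$$
Both estimates are uniform in $\Pi$, $Q$, and $A$. Taking the supremum completes part 3, and the proof of Theorem 3. ∎
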